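\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\Reals}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Expect}{\mathbb{E}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\Act}{\mathcal{A}}
\newcommand{\Ver}{\mathcal{V}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\GK}{{\mathcal{G}_{\K}}}
\newcommand{\HK}{{\mathcal{H}_{\K}}}
\newcommand{\rew}{\mathsf{rew}}
\newcommand{\wsum}{\mathsf{sum}}
\newcommand{\avg}{\mathsf{avg}}

\title{A Direct Proof of Determinacy for\\ Polytopal Stochastic Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Direct Proof of Determinacy for Polytopal Stochastic Games}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
In this paper we give a short proof of the main theorem of Castro and
D'Argenio on polytopal stochastic games. These are turn-based zero-sum
games with finitely many states, in which each move is a distribution
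taken from one of finitely many polytopes. The theorem says that, for
reachability and for discounted, total and average non-negative
rewards, the games are determined and their value can be found using
only memoryless deterministic strategies that play vertices. We obtain
all four cases from one inequality. The proof transforms no strategies
and assumes no result on finite games or Markov decision processes.
It does not need the stopping and irreducibility hypotheses of the
original statement, once infinite total rewards are allowed and
non-convergent averages are valued between their lower and upper limits.
\end{abstract}

\section{Introduction}

Stochastic games model systems that face both an opponent and chance.
Their transition probabilities often come from measurements and are
known only up to some constraints. For this situation, Castro and
D'Argenio~\cite{CD25} introduced \emph{polytopal stochastic games}
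(PSGs), where the owner of the current state picks the distribution of
the next state from a polytope. Their main
result~\cite[Theorem~1]{CD25} is that a PSG is determined and has the
same value as the finite game played on the vertices of its polytopes
with memoryless deterministic strategies. It covers reachability,
discounted reward, total reward in almost surely stopping games, and
average reward in irreducible games.

Their proof triangulates the polytopes, replaces arbitrary strategies
by semi-Markov ones, moves these to the vertices, and transfers them to
the finite game. It then calls on the theory of Markov decision
processes (MDPs) and on four determinacy theorems for finite
games~\cite{Condon92,FV96}, one for each objective.

We work in the PSG itself. The discounted optimality equation has a
solution, and its extrema are attained at vertices. There are finitely
many ways to choose a vertex at each state, so one choice serves a
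sequence of discount factors tending to~$1$. This choice satisfies a
one-step inequality against every opponent. Summing the inequality
settles reachability, discounted reward and total reward together.
Averaging it settles average reward. Beyond elementary analysis and
integration, we use only Banach's fixed point theorem and two textbook
facts on martingales. Neither stopping nor irreducibility plays any
role.

\paragraph{Related work.}
Reductions to a finite game on the vertices are also known for
polytopic robust MDPs~\cite{CGKNZ23,GPV23,MWW24,ACGKMS26}. They rest on
simulating a point of a polytope by a random vertex. This is the
shortest earlier route to results of this kind that we know, and it
too needs no irreducibility. However, it leaves the existence of
optimal memoryless strategies to the theorems on finite games. Our
proof replaces both the reduction and those theorems.

The hardest of them concerns average reward and is due to
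Gillette~\cite{Gillette57} and Liggett and Lippman~\cite{LL69}. The
usual proofs exploit that discounted values are rational functions of
the discount factor, which gives Blackwell optimal
strategies~\cite{Blackwell62} or a gain and a bias
vector~\cite{Kohlberg80}. Alternatively, one can lift the result from
MDPs to games~\cite{GZ16}. The closest self-contained proof for two
players that we know is in~\cite[Sec.~2]{OpenAI26}, and it uses the
same two martingale facts as ours. It applies Cramer's rule to find
strategies that are optimal for all discount factors near~$1$, and
expands the value to first order to obtain a bias. It then proves bias
inequalities for the moves that preserve the gain, and shows that
eventually only such moves are played. Lemma~\ref{lm:avg} below needs
none of these four steps. In place of a bias it uses the discounted
value itself, whose inequality holds for every move, at the price of
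an error that vanishes with the discount. (The algebra
in~\cite{OpenAI26} also yields quantitative bounds, which we do not
obtain.)

The ideas that we combine are classical. The contraction argument is
Shapley's~\cite{Shapley53}, and was applied to sets of distributions
in~\cite{Iyengar05,NE05}. Keeping one strategy along a sequence of
discount factors goes back at least to
\cite{Blackwell62,Derman62,Gillette57}. Approaching a total reward from
below by discounting is standard in positive dynamic
programming~\cite{Blackwell67}. Controlling averages through discounted
values and martingales is the method of Mertens and Neyman~\cite{MN81};
see also Neyman's treatment of MDPs~\cite{Neyman03}.
Lemma~\ref{lm:avg} can be read as an instance of that method in which
the discount factor never has to be adjusted during the play. What we
contribute is the arrangement of these ideas into one short proof of
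the whole theorem.

\paragraph{Outline of the paper.}
Section~\ref{sec:example} shows two pitfalls on small examples.
Section~\ref{sec:prelim} collects the background and
Section~\ref{sec:psg} recalls the model. Section~\ref{sec:main} contains
the theorem and its complete proof.

\section{A robot that cannot make up its mind}\label{sec:example}

A robot stands in a room $s$ and wants to reach the exit $t$. At each
step it chooses a probability $p\in[0,\frac12]$ of getting out, and
otherwise stays in $s$. Both states have reachability value $1$, so
every $p$ looks equally good one step ahead. Yet always playing the
vertex $p=0$ never leads out. Hence it is not enough to pick vertices
that attain the extrema in the undiscounted optimality equation.
Suppose instead that getting out at time $n$ pays $\lambda^n$, with
$0<\lambda<1$. Then $s$ has value $\lambda/(2-\lambda)<1$, and only the
correct vertex $p=\frac12$ attains the maximum. This is why we choose
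vertices in discounted games.

Now let the robot move between two rooms with rewards $0$ and $1$. In
either room it chooses the probability $p\in[\frac14,\frac34]$ that the
next room is the rewarding one. This game is irreducible. If the robot
alternates between $p=\frac14$ and $p=\frac34$ in blocks of lengths
$1!,2!,3!,\dots$, its average reward almost surely oscillates between
$\frac14$ and $\frac34$. So the limit that defines the average reward
in~\cite{CD25} need not exist. We shall allow any value between the
lower and the upper limit.

\section{Preliminaries}\label{sec:prelim}

Let $\St$ be a finite set. For $x\in\Reals^\St$ and a distribution
$\mu$ on $\St$, write $\|x\|=\max_t|x(t)|$ and
$\mu\cdot x=\sum_t\mu(t)x(t)$. A polytope $K$ is the convex hull of its
finite set of vertices $\mathbb{V}(K)$. Thus a linear function on a
non-empty polytope attains its maximum and its minimum at vertices.

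A \emph{path} is a sequence $\rho=\rho_0\rho_1\dots\in\St^\omega$, and
$\F_n$ is the $\sigma$-algebra generated by $\rho_0,\dots,\rho_n$. For
a \emph{reward} $r:\St\to\Reals_{\geq0}$ and a \emph{weight}
$d:\St\to[0,1]$, let
\[
  \wsum_{r,d}(\rho)
  =\sum_{n\geq0}d(\rho_0)\cdots d(\rho_{n-1})\,r(\rho_n)
  \ \in[0,\infty].
\]
Three of the four objectives have this form. The \emph{total reward}
$\rew_{\mathsf t}$ is the case $d\equiv1$. The \emph{discounted reward}
$\rew_\gamma$ is the case $d\equiv\gamma\in(0,1)$. The indicator
$\mathbf{1}_{\Diamond C}$ of \emph{reaching} $C\subseteq\St$ is the
case $r=\mathbf{1}_C$, $d=1-\mathbf{1}_C$, since then only the first
visit to $C$ contributes. For the fourth objective, let
\[
  \avg^-_r(\rho)=\liminf_{N\to\infty}\frac1N\sum_{n<N}r(\rho_n),
  \qquad
  \avg^+_r(\rho)=\limsup_{N\to\infty}\frac1N\sum_{n<N}r(\rho_n).
\]
An \emph{average reward} $\rew_{\mathsf a}$ is any measurable function
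with $\avg^-_r\leq\rew_{\mathsf a}\leq\avg^+_r$. It agrees with the
payoff of~\cite{CD25} on every path where the latter is defined.

We use the following two facts~\cite[Chs.~11 and~12]{Williams91}, valid
for any probability measure on paths. The first is Doob's convergence
theorem in the bounded case. The second is the strong law for bounded
martingale differences.
\begin{description}
\item[(M1)] If the $Z_n$ are uniformly bounded, $Z_n$ is
  $\F_n$-measurable, and $Z_n\leq\Expect[Z_{n+1}\mid\F_n]$ for all $n$,
  then $Z_n$ converges almost surely to some $Z$ with
  $\Expect[Z]\geq\Expect[Z_0]$.
\item[(M2)] If the $D_n$ are uniformly bounded, $D_n$ is
  $\F_{n+1}$-measurable, and $\Expect[D_n\mid\F_n]=0$ for all $n$, then
  $\frac1N\sum_{n<N}D_n\to0$ almost surely.
\end{description}

\section{Polytopal Stochastic Games}\label{sec:psg}

We recall the model of~\cite{CD25}.

\begin{definition}
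A \emph{polytopal stochastic game}
$\K=(\St,(\St_\Box,\St_\Diamond),\Theta)$ consists of a finite set of
states $\St=\St_\Box\uplus\St_\Diamond$ and, for each state $t$, a
finite set $\Theta(t)$ of polytopes of distributions on $\St$. The
\emph{actions} and the \emph{vertex actions} at $t$ are
\begin{align*}
  \Act(t)&=\{(K,\mu)\mid K\in\Theta(t),\ \mu\in K\},\\
  \Ver(t)&=\{(K,\mu)\mid K\in\Theta(t),\ \mu\in\mathbb{V}(K)\}.
\end{align*}
Action $(K,\mu)$ draws the next state from $\mu$. The
\emph{interpretation} $\GK$ is the game with action sets $\Act(t)$, and
the \emph{extreme interpretation} $\HK$ is the finite game with action
sets $\Ver(t)$.
\end{definition}

Each $\Act(t)$ is taken to be non-empty, as it must be for strategies
to exist. Being a finite disjoint union of polytopes, it carries the
Borel $\sigma$-algebra. Player $\Box$ maximizes and player $\Diamond$
minimizes. A \emph{strategy} $\pi_i$ of player $i$ in $\GK$ maps each
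finite sequence of states $\hat\rho$ ending in some $t\in\St_i$ to a
probability measure $\pi_i(\hat\rho)$ on $\Act(t)$. We write $\Pi_i$ for
the set of these strategies. An initial state $s$ and two strategies
determine a measure $\Prob_s^{\pi_\Box,\pi_\Diamond}$ on paths, with
expectation $\Expect_s^{\pi_\Box,\pi_\Diamond}$, under which $\hat\rho$
is followed by $t'$ with probability
$\int\mu(t')\,\mathrm{d}\pi_i(\hat\rho)(K,\mu)$. Hence, if
$\hat\rho\in\St^{n+1}$ has positive probability and ends in
$t\in\St_i$, then for all $x\in\Reals^\St$
\begin{equation}\label{eq:step}
  \Expect_s^{\pi_\Box,\pi_\Diamond}
  [\,x(\rho_{n+1})\mid\rho_0\dots\rho_n=\hat\rho\,]
  =\int_{\Act(t)}\mu\cdot x\ \,\mathrm{d}\pi_i(\hat\rho)(K,\mu).
\end{equation}

A memoryless deterministic strategy of player $i$ in $\HK$ chooses one
element of $\Ver(t)$ for each $t\in\St_i$. Let $\Pi_i^{\mathit{XMD}}$ be
the set of these strategies. Using Dirac measures we regard it as a
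subset of $\Pi_i$. A pair of such strategies induces the same Markov
chain in $\HK$ as in $\GK$, so expectations need no subscript for the
game. We call such a pair $e=(e_\Box,e_\Diamond)$ a \emph{selector}. It
amounts to one vertex action $e(t)$ for each state $t$, so \emph{there
are finitely many selectors}.

\section{Solving Polytopal Stochastic Games at the Vertices}
\label{sec:main}

The first lemma provides the selector and the inequality from which
everything else follows. It is the only place where the polytopes
matter.

\begin{lemma}\label{lm:selector}
For every reward $r$ and weight $d$ there are a selector $e$, numbers
$0<\lambda_1<\lambda_2<\cdots$ tending to $1$, and vectors
$v_k\in\Reals^\St$ with $(1-\lambda_k)\|v_k\|\leq\|r\|$, such that the
following holds. Under every measure $\Prob_s^{e_\Box,\pi_\Diamond}$,
for all $k$ and $n$, almost surely
\begin{equation}\label{eq:key}
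  v_k(\rho_n)\ \leq\ r(\rho_n)
  +\lambda_k\,d(\rho_n)\,\Expect[v_k(\rho_{n+1})\mid\F_n].
\end{equation}
Under every measure $\Prob_s^{\pi_\Box,e_\Diamond}$ the reverse
inequality holds.
\end{lemma}

\begin{proof}
For $x\in\Reals^\St$, let $(\Phi x)(t)$ be the maximum of $\mu\cdot x$
over $(K,\mu)\in\Act(t)$ if $t\in\St_\Box$, and the minimum if
$t\in\St_\Diamond$. By linearity each extremum is attained in
$\Ver(t)$, so some selector attains $\Phi x$ at all states. From
$|\mu\cdot x-\mu\cdot y|\leq\|x-y\|$ we get
$\|\Phi x-\Phi y\|\leq\|x-y\|$. Thus, for $0<\lambda<1$, Banach's fixed
point theorem gives a vector $v$ with
\begin{equation}\label{eq:fix}
  v(t)=r(t)+\lambda\,d(t)\,(\Phi v)(t)\qquad\text{for all }t\in\St,
\end{equation}
and $\|v\|\leq\|r\|+\lambda\|v\|$. For each
$\lambda=\frac12,\frac23,\frac34,\dots$ choose a selector attaining the
corresponding $\Phi v$. Some selector $e$ is chosen infinitely often,
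say for $\lambda_1<\lambda_2<\cdots$, with solutions $v_1,v_2,\dots$.

Let $\Box$ play $e_\Box$, and apply~\eqref{eq:step} with $x=v_k$. If
$t\in\St_\Box$, the integral equals $(\Phi v_k)(t)$ by the choice of
$e$. If $t\in\St_\Diamond$, it is at least $(\Phi v_k)(t)$, which is the
minimum of the integrand. So
$(\Phi v_k)(\rho_n)\leq\Expect[v_k(\rho_{n+1})\mid\F_n]$, and
\eqref{eq:fix} gives~\eqref{eq:key}. If instead $\Diamond$ plays
$e_\Diamond$, the integral equals $(\Phi v_k)(t)$ on $\St_\Diamond$ and
is at most $(\Phi v_k)(t)$ on $\St_\Box$, which gives the reverse
inequality.
\qed
\end{proof}

Summing~\eqref{eq:key} along the play handles reachability, discounted
reward and total reward at once.

\begin{lemma}\label{lm:sum}
The selector $e$ of Lemma~\ref{lm:selector} satisfies, for all $s$,
$\pi_\Box$ and $\pi_\Diamond$,
\[
  \Expect_s^{\pi_\Box,e_\Diamond}[\wsum_{r,d}]
  \ \leq\ \Expect_s^{e_\Box,\pi_\Diamond}[\wsum_{r,d}].
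\]
\end{lemma}

\begin{proof}
Fix $k$, work under $\Prob_s^{e_\Box,\pi_\Diamond}$, and put
$W_n=\lambda_k^n\,d(\rho_0)\cdots d(\rho_{n-1})$. Multiply
\eqref{eq:key} by $W_n$ and take expectations. As $W_{n+1}$ is
$\F_n$-measurable, we obtain
\[
  \Expect[W_nv_k(\rho_n)]-\Expect[W_{n+1}v_k(\rho_{n+1})]
  \ \leq\ \Expect[W_nr(\rho_n)].
\]
Sum over $n\geq0$. The left side telescopes to $v_k(s)$, because
$W_0=1$ and $0\leq W_n\leq\lambda_k^n$. The right side sums to
$\Expect[\wsum_{r,\lambda_kd}]$. Under $\Prob_s^{\pi_\Box,e_\Diamond}$
the same calculation holds with the inequality reversed. Therefore
\[
  \Expect_s^{\pi_\Box,e_\Diamond}[\wsum_{r,\lambda_kd}]
  \ \leq\ v_k(s)\ \leq\
  \Expect_s^{e_\Box,\pi_\Diamond}[\wsum_{r,\lambda_kd}].
\]
Since $r\geq0$, the payoff $\wsum_{r,\lambda_kd}$ increases to
$\wsum_{r,d}$ on every path as $k\to\infty$. The lemma follows by
monotone convergence.
\qed
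\end{proof}

Averaging~\eqref{eq:key} handles the remaining objective. The vectors
$v_k$ may be unbounded in $k$. This does no harm, because we let the
horizon tend to infinity while $k$ is fixed, and the selector does not
depend on $k$.

\begin{lemma}\label{lm:avg}
For $d\equiv1$, the selector $e$ of Lemma~\ref{lm:selector} satisfies,
for all $s$, $\pi_\Box$ and $\pi_\Diamond$,
\[
  \Expect_s^{\pi_\Box,e_\Diamond}[\avg^+_r]
  \ \leq\ \Expect_s^{e_\Box,\pi_\Diamond}[\avg^-_r].
\]
\end{lemma}

\begin{proof}
The vectors $(1-\lambda_k)v_k$ are bounded. Passing to a subsequence,
we may assume that $\varepsilon_k=\|(1-\lambda_k)v_k-g\|\to0$ for some
$g\in\Reals^\St$.

Work under $\Prob_s^{e_\Box,\pi_\Diamond}$. Multiplying~\eqref{eq:key}
by $1-\lambda_k$ and letting $k\to\infty$ gives
$g(\rho_n)\leq\Expect[g(\rho_{n+1})\mid\F_n]$. By (M1), $g(\rho_n)$
converges almost surely to some $Z$ with $\Expect[Z]\geq g(s)$.

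Now fix $k$ and let
$D_n=v_k(\rho_{n+1})-\Expect[v_k(\rho_{n+1})\mid\F_n]$. Then
\eqref{eq:key} reads
\begin{equation}\label{eq:split}
  r(\rho_n)\ \geq\ (1-\lambda_k)v_k(\rho_n)
  +\lambda_k\bigl(v_k(\rho_n)-v_k(\rho_{n+1})\bigr)+\lambda_kD_n.
\end{equation}
Average over $n<N$ and let $N\to\infty$. The first term on the right is
within $\varepsilon_k$ of $g(\rho_n)$, whose averages tend to $Z$. The
second term telescopes, so its averages tend to $0$. The averages of
the third tend to $0$ almost surely by (M2). Hence
$\avg^-_r\geq Z-\varepsilon_k$ almost surely. Taking expectations and
letting $k\to\infty$ yields
$\Expect_s^{e_\Box,\pi_\Diamond}[\avg^-_r]\geq g(s)$.

Under $\Prob_s^{\pi_\Box,e_\Diamond}$, both \eqref{eq:key} and
\eqref{eq:split} are reversed. Applying (M1) to $-g(\rho_n)$ shows that
$g(\rho_n)$ has an almost sure limit $Z$ with $\Expect[Z]\leq g(s)$.
The same averaging gives $\avg^+_r\leq Z+\varepsilon_k$ almost surely,
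and so $\Expect_s^{\pi_\Box,e_\Diamond}[\avg^+_r]\leq g(s)$.
\qed
\end{proof}

We can now prove the theorem. Item~1 of~\cite[Theorem~1]{CD25} is the
case $f=\mathbf{1}_{\Diamond C}$. Item~2 consists of the other three
cases, stated there for almost surely stopping games when
$f=\rew_{\mathsf t}$ and for irreducible games when
$f=\rew_{\mathsf a}$.

\begin{theorem}\label{th:main}
Let $\K$ be a PSG with a reward $r:\St\to\Reals_{\geq0}$, and let $f$ be
one of $\mathbf{1}_{\Diamond C}$, $\rew_\gamma$, $\rew_{\mathsf t}$ and
$\rew_{\mathsf a}$, as defined in Section~\ref{sec:prelim}. For every
state $s$, the following equalities hold in $[0,\infty]$:
\begin{align*}
  &\inf_{\pi_\Diamond\in\Pi_\Diamond}\ \sup_{\pi_\Box\in\Pi_\Box}
    \Expect_s^{\pi_\Box,\pi_\Diamond}[f]
  \ =\
   \inf_{\pi_\Diamond\in\Pi^{\mathit{XMD}}_\Diamond}\
   \sup_{\pi_\Box\in\Pi^{\mathit{XMD}}_\Box}
    \Expect_s^{\pi_\Box,\pi_\Diamond}[f]\\
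  &\qquad=\
   \sup_{\pi_\Box\in\Pi^{\mathit{XMD}}_\Box}\
   \inf_{\pi_\Diamond\in\Pi^{\mathit{XMD}}_\Diamond}
    \Expect_s^{\pi_\Box,\pi_\Diamond}[f]
  \ =\
   \sup_{\pi_\Box\in\Pi_\Box}\ \inf_{\pi_\Diamond\in\Pi_\Diamond}
    \Expect_s^{\pi_\Box,\pi_\Diamond}[f].
\end{align*}
Moreover, there is a selector whose two strategies are optimal in $\GK$
from every state.
\end{theorem}

\begin{proof}
Write $J(\pi_\Box,\pi_\Diamond)=\Expect_s^{\pi_\Box,\pi_\Diamond}[f]$.
Lemma~\ref{lm:sum}, or Lemma~\ref{lm:avg} if $f=\rew_{\mathsf a}$, gives
a selector $e$, independent of $s$, with
$J(\pi_\Box,e_\Diamond)\leq J(e_\Box,\pi_\Diamond)$ for all strategies.
Let $\pi_\Box$ and $\pi_\Diamond$ range over any sets of strategies that
contain $e_\Box$ and $e_\Diamond$, respectively. Then
\begin{align*}
  \inf_{\pi_\Diamond}\sup_{\pi_\Box}J
  &\ \leq\ \sup_{\pi_\Box}J(\pi_\Box,e_\Diamond)
   \ \leq\ J(e_\Box,e_\Diamond)
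   \ \leq\ \inf_{\pi_\Diamond}J(e_\Box,\pi_\Diamond)\\
  &\ \leq\ \sup_{\pi_\Box}\inf_{\pi_\Diamond}J
   \ \leq\ \inf_{\pi_\Diamond}\sup_{\pi_\Box}J,
\end{align*}
so all these terms equal $J(e_\Box,e_\Diamond)$. Apply this once to the
sets $\Pi_i$ and once to the sets $\Pi_i^{\mathit{XMD}}$.
\qed
\end{proof}

\begin{remark}
Average reward is sometimes defined as the lower or upper limit of the
\emph{expected} averages. By Fatou's lemma both lie between
$\Expect[\avg^-_r]$ and $\Expect[\avg^+_r]$. So Lemma~\ref{lm:avg} again
gives $J(\pi_\Box,e_\Diamond)\leq J(e_\Box,\pi_\Diamond)$, and the
theorem holds for these definitions too.
\end{remark}

\section{Concluding remarks}

The proof uses one property of polytopes: at each state, a fixed finite
set of actions attains the extrema of all linear functions. Some such
condition is needed, since optimal strategies may fail to exist for
general compact convex sets of
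distributions~\cite[Example~1]{MWW24}. When every polytope is a single
point, the argument proves the corresponding classical theorems for
finite turn-based games, and it is no longer for PSGs than for them.

The selector is obtained by the pigeonhole principle, so the proof does
not say how close to $1$ a discount factor must be in order to reveal
it. We have also not revisited the separate complexity statement
in~\cite[Theorem~2]{CD25}.

\end{document}
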